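# Learning with Linear Architectures That Are Correct Only on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanette and Wainwright measure misspecification in reinforcement learning by a *transfer error*, the expected off-policy prediction error of the least-squares fit. We ask what can be learned when merely *some* linear predictor has a small expected error. The resulting *mean error* $\varepsilon$ is controlled by both the transfer error and the sup-norm error, which turn out to be incomparable. Least squares can fail even when $\varepsilon=0$. We give two polynomial-time streaming methods that succeed. The first whitens the features separately within each state. In contextual bandits it amplifies $\varepsilon$ by only $O(\sqrt d)$, and the same holds at any horizon, up to coverage constants, given a controller that covers the states. This is the nearly optimal factor known for the sup-norm error, whereas earlier efficient methods pay a factor $d$ for first-moment errors. The second method explores an arbitrary MDP by attaching new continuations to stored policies. Its regret is of order $\sqrt K+\widetilde O(dH)\varepsilon K$, and it needs the model to be accurate only along near-optimal policies. Neither method needs to know $\varepsilon$.

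## 1 Introduction

A linear architecture is never exactly right, so its guarantees depend on how its error is measured. The customary measure is the sup norm of the Bellman residual [2], which a single badly predicted state can make large.

In their analysis of $Q$-learning with policy replay, Zanette and Wainwright [1] instead average the residual along a policy, and take the absolute value afterwards. Their transfer error, however, is the error of one particular estimator, the least-squares fit, under the worst data distribution. It therefore mixes the quality of the features with the ability of least squares to extrapolate. This suggests the following question. *If the features admit some linear predictor with small expected off-policy error, can a good policy be learned efficiently, and by how much is the error amplified?*

### 1.1 Our contributions

We formalize the question through the *mean error* $\varepsilon$. We show that the transfer error can be constant when the sup-norm error is arbitrarily small, and that the mean error is small whenever either of the two is. There are also instances with $\varepsilon=0$ on which least squares prefers the worst action under every data distribution, so a different estimator is needed.

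Let $d$ be the feature dimension, $H$ the horizon and $K$ the number of episodes. Scale total rewards to $[0,1]$ and, for this preview, parameters to the unit ball.

**Theorem (informal).** *There are polynomial-time streaming algorithms, not given $\varepsilon$, with the following guarantees.*

- *For $H=1$, the regret is $\widetilde O(d^{3/2}\sqrt K)+O(\sqrt d\,\varepsilon K)$.*
- *Given a controller that covers the states of a comparator up to a factor $C$, the learned policy is within $O(CH\sqrt d\,\varepsilon)$ of the comparator, up to statistical error.*
- *With no controller, the regret is $\widetilde O(H^2d^{3/2}\sqrt K+dH\varepsilon K)$.*

A factor $\sqrt{d/\log K}$ is unavoidable even for the sup-norm error [3]. So in the first setting, moving the expectation inside the absolute value costs essentially nothing. In the third setting the statistical term matches that of [1], and $dH\varepsilon$ can be replaced by a critical radius that involves only near-optimal policies. We do not know whether the factor $d$ is necessary there.

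### 1.2 Relation to past work

Amplification by about $\sqrt d$ is necessary under the sup norm [3, 4]. Efficient algorithms for sup-norm error in MDPs appear in [2, 5]. The factor $\sqrt d$ has also been obtained under root-mean-square error in contextual bandits [6], and under bounds on four moments in MDPs [7].

For first-moment errors, the efficient guarantees we know of have a factor $d$. These include the analysis of LSVI-UCB under averaged total variation error [8] and corruption-robust contextual bandits [9]. Liu et al. [10] obtain $\sqrt d$ for corruptions of a *fixed* action set, and also treat errors proportional to a policy's suboptimality. All these conditions take the absolute value before averaging. Transfer errors for policy gradient methods [11] refer, like that of [1], to a least-squares fit.

Signed averages are natural for methods that work at the level of policies, such as OLIVE [12] and the reduction of contextual bandits to a linear bandit over mean features [13]. These approaches suggest the factor $\sqrt d$, but they are not computationally efficient. The efficient version of the reduction [14] uses a base learner with amplification $d$. The content of our $\sqrt d$ bounds is therefore computational.

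We borrow several ideas. Modelling only differences between actions comes from semiparametric bandits [15] and structural nested models [16], and backward fitting of Monte Carlo returns comes from [17]. Our design problem is a relative of the Lewis position [18, 19] and of the Kadec–Snobar bound on projections [20]. The concavity behind it is that of the matrix fidelity [21]. The recursion on estimated gaps follows [22]. Our exploration method uses policy replay [1], covers of mean features [23], maxima over random perturbations [24], double estimation [25] and dilated bonuses [26].

## 2 Background and problem formulation

### 2.1 Finite-horizon Markov decision processes

We consider an MDP with horizon $H$, a measurable state space $\mathcal S$, a finite action set $\mathcal A$ and a fixed initial distribution. The rewards $R_h$ are nonnegative with means $r_h$. From any starting point, the return $Y_h=\sum_{k\ge h}R_k$ is at most one. We write $\mathcal T_hV=r_h+P_hV$ for the backup of a function $V$ of the next state.

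Policies may be randomized and history dependent, so mixtures of policies are policies. Let $J(\pi)$ be the expected return. Let $\pi^\star$ be a deterministic Markov policy that is optimal from every state, with values $V^\star_h$ and $J^\star$. We set
$$\operatorname{gap}(\pi)=J^\star-J(\pi),\qquad \operatorname{Regret}(K)=\sum_{k=1}^K\operatorname{gap}(\pi^k).$$

### 2.2 Structural conditions

We are given features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one, and a radius $B\ge1$. Let $\mathsf a_h(s,w)$ maximize $\langle\phi_h(s,a),w\rangle$ over $a$, with ties broken by a fixed rule. A *linear policy* $(w_1,\dots,w_H)$ plays $\mathsf a_h(s,w_h)$ at stage $h$.

**Transfer error.** Take a data-generating policy $\pi$ and targets $|V_{h+1}|\le1$, with $V_{H+1}=0$. Let $\theta_h$ be the least-squares fit of $\mathcal T_hV_{h+1}$ under $\pi$, constrained to the unit ball. The transfer error $\nu$ of [1, Definition 2] is the supremum of
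$$\Big|\sum_h\mathbb E_{\bar\pi}\big[\langle\phi_h,\theta_h\rangle-\mathcal T_hV_{h+1}\big]\Big|$$
over $\pi$, $\bar\pi$ and the targets. As in the analysis of policy replay, $\pi$ may be a mixture.

**Mean error.** Call $(\pi,\pi')$ an *$h$-pair* if $S_h$ has the same law under both policies. For such a pair, put
$$D_h(\pi,\pi';f)=\mathbb E_{\pi'}f(S_h,A_h)-\mathbb E_{\pi}f(S_h,A_h).$$

**Definition 1.** For $\alpha\in(0,1]$, the *local mean error* is
$$\varepsilon(\alpha)=\max_h\ \sup_{V:\mathcal S\to[0,1]}\ \min_{\|\theta\|\le B}\ \sup_{(\pi,\pi')}\ \big|D_h(\pi,\pi';\mathcal T_hV-\langle\phi_h,\theta\rangle)\big|.$$
The last supremum is over $h$-pairs whose two gaps are at most $\alpha$, and $V=0$ when $h=H$. The *mean error* is $\varepsilon=\varepsilon(1)$.

We use two simple facts. First, mixing both members of a pair with $\pi^\star$ scales their gaps and $D_h$ by the same factor. Hence the residual $\Delta$ of the minimizing $\theta$ satisfies
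$$|D_h(\pi,\pi';\Delta)|\le\frac{\varepsilon(\alpha)}{\alpha}\max\{\alpha,\operatorname{gap}(\pi),\operatorname{gap}(\pi')\}\quad\text{for every $h$-pair.}\tag{1}$$
In particular, $\varepsilon(\alpha)/\alpha$ is nonincreasing. Second, with $\operatorname{osc}f(s)=\max_af(s,a)-\min_af(s,a)$,
$$\sup_{h\text{-pairs}}|D_h(\pi,\pi';f)|=\sup_\pi\mathbb E_\pi\operatorname{osc}f(S_h).\tag{2}$$

**Proposition 1 (Comparison of errors).**

(a) *If every backup in Definition 1 has a predictor with $\|\theta\|\le B$ and $\sup_\pi|\mathbb E_\pi[\mathcal T_hV-\langle\phi_h,\theta\rangle]|\le\epsilon$, then $\varepsilon\le2\epsilon$. This covers sup-norm and mean absolute errors.*

(b) *For $B=2H+3$, we have $\varepsilon\le(4H+6)\nu$.*

(c) *There are instances with arbitrarily small sup-norm error and $\nu\ge1/4$. There is also one with sup-norm error $1/2$ and $\nu=0$.*

(d) *There is an instance with $\varepsilon=0$ in which, under every data-generating policy, the greedy policy of the least-squares fit has gap $1/4$.*

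See Appendix C.2 for the proof.

## 3 Algorithms

Throughout, $c,c_0,c_1$ denote sufficiently large universal constants, $\delta$ is the failure probability, and $\ell=\lceil c_0\log(2dHBK/\delta)\rceil$.

### 3.1 Some intuition

Least squares correlates the response with the features. A residual of small mean absolute value can then do great damage by sitting on states of high leverage.

We correlate the response with an *instrument* $v_a$ instead. At each state we draw the action from a distribution $p$ and require $\sum_ap_av_av_a^\top\preceq I$. For any numbers $\delta_a$, this gives
$$\Big\|\sum_ap_av_a\delta_a\Big\|\le\max_a|\delta_a|.\tag{3}$$
So each state contributes a bias no larger than its own residual. It remains to choose instruments that are informative about every policy. Certifying this appears to require maximizing a convex function, but a hidden concavity makes one convex minimization enough.

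In exploration there is no fixed state distribution for which to design. There we treat a whole pair of policies as one observation, and regress differences of mean returns on differences of mean features. The bias of each observation is then exactly what Definition 1 controls. Bootstrapping is unavailable, since the predictor need not be accurate at any individual state. We therefore replay stored policies up to stage $h$ and continue with the current policy.

### 3.2 Whitened regression

Consider a single stage, with states drawn independently from a law $\mu$ and responses $Y\in[0,1]$. We are given a reference action $a_0(s)$ and a penalty $\kappa(s,a)\ge0$ with $\kappa(s,a_0(s))=0$. Let $x(s,a)=\phi(s,a)-\phi(s,a_0(s))$. For a matrix $T$ with $d$ columns, define
$$\Phi_s(T)=\max\Big\{\sum_ap_a\big[\langle v_a,Tx(s,a)\rangle-\kappa(s,a)\big]\ :\ p\text{ a distribution on }\mathcal A,\ \sum_ap_av_av_a^\top\preceq I\Big\}.\tag{4}$$

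This is a semidefinite program: if $U$ has columns $p_av_a$, the constraint reads $\begin{pmatrix}I&U\\U^\top&\operatorname{diag}p\end{pmatrix}\succeq0$. We solve it to additive accuracy $1/50$ with a fixed solver, and write $F_s=\sum_ap_av_ax(s,a)^\top$ for the result. The design objective, for $T\succ0$, is
$$\mathcal L(T)=\mathbb E_\mu\Phi_S(T)+\lambda\operatorname{tr}T-\log\det T .$$

> **Algorithm 1 (Whitened regression).** Given $\eta\in(0,1]$, set $\lambda=\eta/(4B)$ and $n=\lceil c_1\ell d^2B^2/\eta^2\rceil$.
>
> 1. *Design.* From $T=I$, take $n$ projected stochastic subgradient steps on $\mathcal L$ over $\mathcal K=\{I/3\preceq T\preceq I/\lambda\}$. Each step uses a fresh state $s$, the subgradient $(F_s+F_s^\top)/2+\lambda I-T^{-1}$ and the step size $1/(5\lambda\sqrt n)$. Let $T$ be the average iterate.
> 2. *Experiment.* At each of $n$ fresh states, solve (4) for this $T$. Draw $a\sim p$ and a uniform sign $\sigma$. Play $a$ if $\sigma=1$ and $a_0(s)$ otherwise, and observe $Y$.
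> 3. *Fit.* Let $\widehat F$ be the average of the matrices $F_s$ from step 2. Let $\widehat b$ be the coordinatewise median of means, with $8\ell$ blocks, of the vectors $2\sigma Yv_a$. Return $\widehat\theta\in\arg\min_{\|\theta\|\le B}\|\widehat F\theta-\widehat b\|$.

Given a stationary controller, we apply Algorithm 1 for $h=H,\dots,1$, with $\kappa=0$ and any reference action. The controller generates $S_h$, the greedy policies already fitted act after stage $h$, and the response is $Y_h$. The output is the linear policy $\widehat\pi=(\widehat\theta_1,\dots,\widehat\theta_H)$.

### 3.3 From accuracy to regret

Both regret algorithms share an outer loop. It maintains an incumbent policy and a lower bound $J_0$ on its value, initially $J_0=0$. At accuracy $\alpha$, it screens policies as follows.

> **Test$(\pi)$.** For $t=1,\frac12,\dots,\alpha$, run $\pi$ for $8\ell/t^2$ episodes and let $\widehat J$ be the mean return. Return $t$ as soon as $J_0-\widehat J\ge t$ or $t=\alpha$.

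> **Algorithm 2 (Outer loop).** The inputs are an improvement routine and its cost $M$, specified in the proofs. For each $\alpha=1,\frac12,\frac14,\dots$ with $\alpha\ge\sqrt{M/K}$:
>
> 1. Call the routine with $(\alpha,J_0)$. It returns a policy $\widehat\pi$ or gives up.
> 2. If it returns $\widehat\pi$ and Test$(\widehat\pi)=\alpha$, let $\widehat J$ be the mean return of $32\ell/\alpha^2$ further episodes of $\widehat\pi$. If $\widehat J-\alpha/8>J_0$, make $\widehat\pi$ the incumbent and set $J_0=\widehat J-\alpha/8$.
>
> Then play the incumbent. Stop whenever $K$ episodes have elapsed.

**The routine for $H=1$.** Write $G_\theta(s,a)=\max_{a'}\langle\phi(s,a')-\phi(s,a),\theta\rangle$, and let $\theta^-$ be the most recent fit, initially zero. Run Algorithm 1 with
$$a_0(s)=\mathsf a(s,\theta^-),\qquad\kappa=\frac{32d}{\alpha}G_{\theta^-},\qquad\eta=\frac{2^{-13}\alpha}{\sqrt d}.$$
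Play the incumbent during step 1. Before step 2, apply Test to the policy of the experiment, and give up unless it returns $\alpha$. Return the greedy policy of $\widehat\theta$.

### 3.4 Spliced replay

For general $H$, the routine uses the parameters
$$m=7\ell,\quad N=d\ell,\quad\gamma=\frac1{160Hm},\quad\Gamma=70\ell\sqrt d,\quad L=\lceil12\Gamma/\gamma\rceil,\quad n(t)=L^2/t^2.$$
Each stage has a memory $\Pi_h$ of records $(\pi,\pi',z,t)$. Here $(\pi,\pi')$ is an $h$-pair of linear policies, $z$ estimates $\psi=D_h(\pi,\pi';\phi_h)$, and $t$ is the scale of the two gaps.

Fitting stage $k$ produces a vector $\widehat\theta_k$ and perturbed vectors $w_{k,1},\dots,w_{k,m}$. These define
$$x_k(s,a)=\phi_k(s,a)-\phi_k(s,\mathsf a_k(s,\widehat\theta_k)),\qquad b_{k,i}(s)=\min\{1,\max_a\langle x_k(s,a),w_{k,i}\rangle\}\in[0,1].$$
With $\beta_k=\max_ib_{k,i}$ and $\omega_k=4+(H+1-k)/H$, the *optimistic return* is
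$$Z_k=Y_k+\omega_k\Big(1-\prod_{j\ge k}(1-\beta_j(S_j))\Big),\qquad Z_{H+1}=0 .$$
The *splice* of a policy at $h$ follows that policy through stage $h$, and uses $\widehat\theta_{h+1},\dots,\widehat\theta_H$ afterwards.

> **Algorithm 3 (Spliced replay).** Empty all memories, then repeat the following phase.
>
> For $h=H,\dots,1$:
>
> 1. For each record $(\pi_j,\pi_j',z_j,t_j)\in\Pi_h$, call Probe$(\cdot,h)$ on the splices $\sigma_j,\sigma_j'$ of $\pi_j,\pi_j'$ at $h$. Give up if either call returns more than $5t_j$.
> 2. For each record, run $\sigma_j$ and $\sigma_j'$ for $n_j=n(t_j)$ episodes each. Let $y_j$ be the average of $R_h+Z_{h+1}$ under $\sigma_j'$ minus that under $\sigma_j$. Set $\Sigma_h=B^{-2}I+\sum_jn_jz_jz_j^\top$ and $\widehat\theta_h=\Sigma_h^{-1}\sum_jn_jz_jy_j$.
> 3. Repeat step 2 with fresh episodes to obtain $\widehat\theta_h'$. Draw $w_{h,1},\dots,w_{h,m}$ independently from $\mathcal N(\widehat\theta_h',400\ell\,\Sigma_h^{-1})$.
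>
> Finally, call Probe$(\widehat\pi,0)$ on $\widehat\pi=(\widehat\theta_1,\dots,\widehat\theta_H)$. If it returns, output $\widehat\pi$.

> **Probe$(\pi,h)$.**
>
> 1. Let $t=\text{Test}(\pi)$. From $n(t)$ episodes, estimate $\mathbb E_\pi b_{k,i}(S_k)$ for all $k>h$ and $i\le m$. If no estimate exceeds $2\gamma t$, return $t$.
> 2. Otherwise choose $(k,i)$ whose estimate does. Let $\pi'$ be $\pi$ with its stage-$k$ vector replaced by $w_{k,i}$, and call Probe$(\pi',k)$.
> 3. If that call returns $t'$, set $\bar t=\max\{t,t'\}$. Let $z$ be the average of $x_k(S_k,\mathsf a_k(S_k,w_{k,i}))$ over $\lceil55^2\ell B^2Nn(\bar t)\rceil$ episodes of $\pi$. Add $(\pi,\pi',z,\bar t)$ to $\Pi_k$. Give up if $|\Pi_k|=N$. Otherwise abandon all pending probes and begin a new phase.

## 4 Main results

### 4.1 Guarantees for whitened regression

**Theorem 1 (Contextual bandits).** *Let $H=1$. With probability at least $1-\delta$, Algorithm 2 with the routine of Section 3.3 satisfies*
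$$\operatorname{Regret}(K)\le cB\sqrt{\ell d^3K}+c\sqrt d\,\varepsilon K .$$
*It runs in time polynomial in $d,|\mathcal A|,B,K$ and $\ell$, and keeps $O(d^2+d\ell)$ numbers between episodes.*

The second term is nearly optimal. Lattimore, Szepesvári and Weisz [3] take $2K+1$ unit vectors with pairwise inner products $O(\sqrt{\log K/d})$, and reward only one hidden action. This forces expected regret $\Omega(\epsilon K\sqrt{d/\log K})$ at sup-norm error $\epsilon\lesssim\sqrt{\log K/d}$. By Proposition 1(a), the same instances apply here.

**Theorem 2 (Stationary controller).** *Let $\mu_h$ be the law of $S_h$ under the controller, and take $K=1$ in the definition of $\ell$. The procedure of Section 3.2 uses $O(\ell Hd^2B^2/\eta^2)$ episodes and polynomial time. With probability at least $1-\delta$, every policy $\bar\pi$ whose stage-$h$ state law is at most $C_h\mu_h$ for all $h$ satisfies*
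$$J(\bar\pi)-J(\widehat\pi)\le49\sqrt d\,(\varepsilon+\eta)\sum_{h=1}^HC_h .$$

Coverage is needed for states only, and the number of episodes does not depend on $|\mathcal A|$. See Appendix A for both proofs.

### 4.2 Guarantees for spliced replay

Let $\Lambda=55L\sqrt N=O(\ell^{5/2}dH)$. Define the *critical radius*
$$\alpha^\star=\inf\{\alpha\in(0,1]:\Lambda\,\varepsilon(\alpha)\le\alpha\},$$
with $\alpha^\star=1$ if the set is empty. Note that $\alpha^\star\le\Lambda\varepsilon$.

**Theorem 3 (Exploration).** *In any MDP, Algorithm 2 with spliced replay has the following properties.*

(a) *With probability at least $1-\delta$,*
$$\operatorname{Regret}(K)\le c\,\ell^{7/2}\sqrt{d^3H^3(H+B^2)K}+\alpha^\star K .$$

(b) *It stores $O(\ell d^2H^2)$ numbers. Each step costs $O(\ell d|\mathcal A|)$ operations, and each regression a further $O(\ell d^3)$.*

See Appendix B for the proof.

**Some comments.** The critical radius can vanish for a badly misspecified model. For instance, it is zero if each backup has a predictor whose signed mean residual under every policy $\pi$ is at most $\operatorname{gap}(\pi)/(2\Lambda)$ in absolute value.

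The bound of [1] does not amplify $\nu$ by a power of $d$, so it can be better when $\nu$ is as small as $\varepsilon$. Proposition 1 shows that $\nu$ can be far larger.

## 5 Discussion

**On the choice of estimator.** The transfer error charges the features for the failures of least squares. With whitened instruments, the dependence on $d$ is that of the sup-norm theory, although only expected errors are assumed to be small.

**On policy replay.** In [1], replay saves memory. In Algorithm 3 it also supplies data that a buffer would not contain, namely an old prefix followed by a new continuation. This removes the need for a value function that is accurate state by state.

**Future directions.** We have not closed the gap between $\sqrt d$ and $d$ for exploration with $H\ge2$. Our bonus is valid at each state separately. With $d$ equally likely states and orthogonal features, any one state may carry a residual of size $d\varepsilon$, so such bonuses seem unable to do better. A multistage version of the program (4) would be a natural way forward.

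## Appendix A. Proofs for whitened regression

**Conventions.** In all the proofs, the number of concentration events is polynomial in $d,H,\ell$. Given that the earlier ones hold, each fails with conditional probability at most $c\,dHKe^{-\ell}$. For large $c_0$ they hold together with probability at least $1-\delta$, and we work on this event.

At accuracy $\alpha$, write $g(\pi)=\max\{\alpha,J_0-J(\pi)\}$. Call $J_0$ *accurate* if $J^\star-\alpha\le J_0\le J^\star$. The following lemma is proved in Appendix C.1.

**Lemma 1 (Outer loop).** *Test$(\pi)$ uses at most $11\ell/t^2$ episodes and returns a $t$ with*
$$\tfrac34t\le g(\pi)\le\tfrac52t.\tag{5}$$
*In particular, it returns $\alpha$ if $g(\pi)=\alpha$. Moreover, let $M\ge\ell$ and $\alpha_0\ge0$, and suppose that the routine has two properties.*

- *(Cost) Each call uses at most $M/\alpha^2$ episodes, over which $(J_0-J(\pi))_+$ sums to at most $M/\alpha$.*
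- *(Accuracy) If $\alpha>\alpha_0$ and $J_0$ has been accurate in every call so far, then the call returns a policy of gap at most $\alpha/4$.*

*Then $\operatorname{Regret}(K)\le c\sqrt{MK}+\alpha_0K$.*

### A.1 Main argument

The proofs rest on three lemmas about the single-stage setting of Section 3.2.

**Lemma 2 (Hidden concavity).** *The function $\Phi_s$ is nonnegative, convex and $2$-Lipschitz in Frobenius norm, and $\|F_s\|_F\le2$. Moreover $\Phi_s(T)=\varphi_s(T^\top T)$, where $\varphi_s$ is concave and nondecreasing on the positive semidefinite cone, and*
$$\varphi_s(ee^\top)\ge\max_a\{|\langle x(s,a),e\rangle|-\kappa(s,a)\}\qquad\text{for all }e\in\mathbb R^d.\tag{6}$$

**Lemma 3 (Rounding).** *Let $\zeta=1/25$. Suppose that $T\succ0$ has $\mathcal L(T)\le\inf\mathcal L+\zeta$, and that (4) is solved at $T$ to accuracy $\zeta$. Put $F_\lambda=\mathbb EF_S+\lambda I$ and $\bar\kappa=\mathbb E\sum_ap_a\kappa(S,a)$. Then:*

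(i) *$\bar\kappa\le3d$;*

(ii) *$\|F_\lambda Tu\|\ge\|u\|/4$ for all $u$;*

(iii) *$\mathbb E\max_a\{\sqrt d\,|\langle x(S,a),Tu\rangle|-\kappa(S,a)\}\le3d$ whenever $\|u\|\le1$.*

**Lemma 4 (Estimation).** *Let the response have conditional mean $Q$. Suppose that $\|\theta\|\le B$ and $\mathbb E_\mu\operatorname{osc}(Q-\langle\phi,\theta\rangle)\le\varepsilon$. Then, except with probability $(d+2)e^{-\ell}$, Algorithm 1 has $\bar\kappa\le3d$ and*
$$\mathbb E_\mu\max_a\Big\{|\langle x(S,a),\widehat\theta-\theta\rangle|-\frac{8(\varepsilon+\eta)}{\sqrt d}\kappa(S,a)\Big\}\le24\sqrt d\,(\varepsilon+\eta).\tag{7}$$

**Proof of Theorem 2.** At stage $h$, the response has mean $Q_h=\mathcal T_hV^{\widehat\pi}_{h+1}$. By Definition 1 and (2), some $\theta_h$ has a residual $\Delta_h$ with $\mathbb E_{\mu_h}\operatorname{osc}\Delta_h\le\varepsilon$. Since $\widehat\pi$ is greedy for $\widehat\theta_h$, every action $a$ satisfies
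$$Q_h(s,a)-V_h^{\widehat\pi}(s)\le\operatorname{osc}\Delta_h(s)+2\max_{a'}|\langle x(s,a'),\widehat\theta_h-\theta_h\rangle|.$$
The right side is nonnegative, and by (7) its mean under $\mu_h$ is at most $49\sqrt d(\varepsilon+\eta)$. Its mean under $\bar\pi$ is at most $C_h$ times this. The claim follows from the performance difference identity
$$J(\bar\pi)-J(\widehat\pi)=\sum_h\mathbb E_{\bar\pi}[Q_h(S_h,A_h)-V_h^{\widehat\pi}(S_h)].\qquad∎$$

**Proof of Theorem 1.** We apply Lemma 1 with $M=c\ell d^3B^2$ and $\alpha_0=2^{13}\sqrt d\,\varepsilon$.

For the cost, note that $n=O(M/\alpha^2)$. The incumbent has value at least $J_0$, and by (5) the experiment is run only if $g\le5\alpha/2$.

For the accuracy, let $\theta$ attain the mean error, and write $G=G_\theta$. By (2), every policy satisfies
$$\operatorname{gap}(\pi)\le\mathbb E_\pi G+\varepsilon.\tag{8}$$
Define
$$E_{\theta'}(s)=\max_a\{|G_{\theta'}(s,a)-G(s,a)|-\tfrac12G(s,a)\}\ge0 .$$
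We show by induction that each call with $\alpha>\alpha_0$ produces a fit with $\mathbb EE_{\widehat\theta}\le\alpha/16$. In these calls $\varepsilon\le\eta$.

*The experiment passes the test.* This is trivial for $\alpha=1$. Otherwise we have $G\le2G_{\theta^-}+2E_{\theta^-}$, and $\mathbb EE_{\theta^-}\le\alpha/8$ by induction. The bound $\bar\kappa\le3d$, which depends only on step 1, shows that the experiment has $\mathbb EG_{\theta^-}\le3\alpha/32$. By (8), its gap is at most $3\alpha/16+\alpha/4+\varepsilon\le\alpha$. So Test returns $\alpha$.

*The fit improves.* Let $E^-=E_{\theta^-}$, except that $E^-=0$ in the first call, where $G_{\theta^-}=0$. In both cases $G_{\theta^-}\le\frac32G+E^-$. Put $e=\widehat\theta-\theta$. Since $8(\varepsilon+\eta)\kappa/\sqrt d\le G_{\theta^-}/16$, the bound (7) gives a function $u\ge0$ with
$$|\langle x(s,a),e\rangle|\le u(s)+\tfrac3{32}G(s,a),\qquad\mathbb Eu\le48\sqrt d\,\eta+\tfrac1{16}\mathbb EE^-\le\frac{\alpha}{64}.$$

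Fix $s$, and let $a^\circ$ be greedy for $\theta$. Applying this inequality to $a$ and to $a^\circ$ gives
$$|\langle\phi(s,a^\circ)-\phi(s,a),\widehat\theta\rangle-G(s,a)|\le2u(s)+\tfrac3{32}G(s,a).$$
Taking $a$ greedy for $\widehat\theta$ shows that $G_{\widehat\theta}(s,a^\circ)\le2u(s)$. We also have
$$G_{\widehat\theta}(s,a)=G_{\widehat\theta}(s,a^\circ)+\langle\phi(s,a^\circ)-\phi(s,a),\widehat\theta\rangle .$$
Hence $E_{\widehat\theta}\le4u$, which completes the induction.

At the greedy action of $\widehat\theta$ we have $G\le2E_{\widehat\theta}$. By (8), the returned policy has gap at most $\alpha/8+\varepsilon\le\alpha/4$. The time and storage bounds follow from the description of the algorithm. ∎

### A.2 Proof of Lemma 2

Write $x_a=x(s,a)$. Let $V$ and $X_p$ have columns $\sqrt{p_a}v_a$ and $\sqrt{p_a}x_a$. The constraint in (4) is $\|V\|_{\rm op}\le1$, and $F_s=VX_p^\top$. Hence $\|F_s\|_F\le\|X_p\|_F\le2$. The objective is $\langle F_s,T\rangle-\sum_ap_a\kappa(s,a)$, so $\Phi_s$ is convex and $2$-Lipschitz. Putting all mass on $a_0(s)$ shows that it is nonnegative.

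For fixed $p$, the maximum of $\langle V,TX_p\rangle$ is the nuclear norm of $TX_p$. This depends only on $T^\top T$, whatever the number of rows of $T$, so $\varphi_s$ is well defined. Choosing $T=e^\top$, a point mass $p$ and $v_a=\pm1$ gives (6).

For concavity, let $(p^i,v^i)$ be optimal for $T_i$, $i=1,2$, and let $\tau_1,\tau_2>0$ sum to one. Define
$$T=\begin{pmatrix}\sqrt{\tau_1}\,T_1\\ \sqrt{\tau_2}\,T_2\end{pmatrix},\qquad p=\tau_1p^1+\tau_2p^2,\qquad p_av_a=\begin{pmatrix}\sqrt{\tau_1}\,p^1_av^1_a\\ \sqrt{\tau_2}\,p^2_av^2_a\end{pmatrix}.$$
For $u=(u_1,u_2)$, the Cauchy–Schwarz inequality gives
$$p_a\langle v_a,u\rangle^2\le p_a^1\langle v_a^1,u_1\rangle^2+p_a^2\langle v_a^2,u_2\rangle^2 .$$
Summing over $a$ shows that $(p,v)$ is feasible. Its value is $\sum_i\tau_i\Phi_s(T_i)$, and $T^\top T=\sum_i\tau_iT_i^\top T_i$. So $\varphi_s$ is concave.

Finally, a nonnegative concave function on a half-line is nondecreasing. Applying this along rays in the cone gives monotonicity. ∎

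### A.3 Proof of Lemma 3

For $Z\succeq0$, let
$$f(Z)=\mathbb E\varphi_S(TZT)+\lambda\operatorname{tr}\big((TZT)^{1/2}\big).$$
This function is concave and nonnegative. Comparing $\mathcal L(T)$ with $\mathcal L((TZT)^{1/2})$ gives
$$f(Z)\ge f(I)+\tfrac12\log\det Z-\zeta\qquad(Z\succ0).\tag{9}$$
Concavity turns this lower bound into an upper bound:
$$f(Z)\le2f(I)-f(2I-Z)\le f(I)-\tfrac12\log\det(2I-Z)+\zeta\qquad(0\preceq Z\prec2I).\tag{10}$$

Let $R$ be symmetric. The solutions computed at $T$ are feasible in (4) at $RT$, and the nuclear norm dominates the trace. Therefore
$$f(R^2)\ge\langle F_\lambda T,R\rangle-\bar\kappa,\qquad\text{while}\qquad f(I)\le\operatorname{tr}(F_\lambda T)-\bar\kappa+\zeta.\tag{11}$$
Combining (10) and (11) yields
$$\langle F_\lambda T,R-I\rangle\le2\zeta-\tfrac12\log\det(2I-R^2)\qquad(R^2\prec2I).\tag{12}$$

*Proof of (i).* Take $R=\frac54I$ in (12). This gives $\operatorname{tr}(F_\lambda T)\le8\zeta+2d\log\frac{16}7\le2d$. By (11), $f(I)+\bar\kappa\le2d+\zeta$, and both terms on the left are nonnegative.

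*Proof of (ii).* Take $R=I-uu^\top$ with $\|u\|=1$. Then (12) gives $u^\top F_\lambda Tu\ge\frac12\log2-2\zeta\ge\frac14$.

*Proof of (iii).* Let $\tau=1/(2d)$ and $Z=(I-\frac12uu^\top)/(1-\tau)$, so that $I=\tau\,d\,uu^\top+(1-\tau)Z$. We have $\log\det Z\ge\frac12-\log2\ge-0.2$. Thus $f(Z)\ge f(I)-0.14$ by (9). Concavity now gives
$$f(d\,uu^\top)\le f(I)+0.28d\le3d,$$
and (6) finishes the proof. ∎

### A.4 Proof of Lemma 4

*Design.* The infimum of $\mathcal L$ is attained on $\mathcal K$. Indeed, lowering an eigenvalue of $T$ to $1/\lambda$ does not increase $\mathcal L$, by the monotonicity of $\varphi_s$. Raising an eigenvalue by $y$, up to $1/3$, increases the first two terms of $\mathcal L$ by at most $3y$ and decreases the third by at least $3y$.

The set $\mathcal K$ has diameter at most $\sqrt d/\lambda$, and the stochastic subgradients $U_i$ have norm at most $5\sqrt d$. The usual telescoping bound for projected gradient steps gives
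$$\sum_i\langle U_i,T_i-T^\star\rangle\le5d\sqrt n/\lambda$$
for a minimizer $T^\star$. Each summand is bounded by $5d/\lambda$, and its conditional mean is at least $\mathcal L(T_i)-\mathcal L(T^\star)-\frac1{50}$. By Azuma's inequality and convexity, except with probability $e^{-\ell}$,
$$\mathcal L(T)-\inf\mathcal L\le\tfrac1{50}+c\,(d/\lambda)\sqrt{\ell/n}\le\tfrac1{25}.$$
So Lemma 3 applies.

*Fit.* Let $\bar F=\mathbb EF_S$. Averaging over the sign $\sigma$ gives
$$b:=\mathbb E[2\sigma Yv_a]=\mathbb E\sum_ap_av_a\big[Q(S,a)-Q(S,a_0(S))\big].$$
By (3), $\|b-\bar F\theta\|\le\varepsilon$. Each coordinate of $2\sigma Yv_a$ has second moment at most $4$. So the median of means satisfies $\|\widehat b-b\|\le c\sqrt{d\ell/n}\le\eta/4$, except with probability $de^{-\ell}$.

By McDiarmid's inequality, an average of $n$ independent vectors of norm at most $2$ is within
$$5\sqrt{\ell/n}\tag{13}$$
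of its mean, except with probability $e^{-\ell}$. Hence $\|\widehat F-\bar F\|_F\le\eta/(4B)$.

Let $e=\widehat\theta-\theta$, so that $\|e\|\le2B$. The definition of $\widehat\theta$ gives
$$\|\widehat Fe\|\le2\|\widehat F\theta-\widehat b\|\le2\varepsilon+\eta .$$
It follows that $\|F_\lambda e\|\le2(\varepsilon+\eta)$. By Lemma 3(ii), $e=8(\varepsilon+\eta)Tu$ with $\|u\|\le1$. Multiplying Lemma 3(iii) by $8(\varepsilon+\eta)/\sqrt d$ gives (7). ∎

## Appendix B. Proof of Theorem 3

**Notation.** Fix a call of Algorithm 3 and a phase. For the stages already fitted, let $q_k(s)$ be the mean of $1-\prod_{j\ge k}(1-\beta_j(S_j))$ under $\widehat\pi$, started from $S_k=s$. Put
$$W_k=V_k^{\widehat\pi}+\omega_kq_k\in[0,6],\qquad W_{H+1}=q_{H+1}=0,\qquad Q_k=\mathcal T_kW_{k+1}.$$
Thus $Q_k$ is the conditional mean of $R_k+Z_{k+1}$.

Since $Q_k=6\mathcal T_k(W_{k+1}/6)-5\mathcal T_k0$, the bound (1) gives a vector $\theta_k^\star$ with $\|\theta_k^\star\|\le11B$ whose residual $\Delta_k=Q_k-\langle\phi_k,\theta^\star_k\rangle$ satisfies
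$$|D_k(\pi,\pi';\Delta_k)|\le\tau\max\{\alpha,\operatorname{gap}(\pi),\operatorname{gap}(\pi')\},\qquad\tau=11\varepsilon(\alpha)/\alpha.\tag{14}$$

We say that the call is *valid* if $\alpha>\alpha^\star$ and $J_0$ is accurate. In a valid call,
$$\tau\le\frac1{5L\sqrt N}\le\frac1{64H}\qquad\text{and}\qquad\operatorname{gap}(\pi)\le2g(\pi)\ \text{ for all }\pi.\tag{15}$$

### B.1 Main argument

We first record what the measurements guarantee. By Hoeffding's inequality, every estimate in Probe is within $\gamma t$ of its mean. If Probe$(\pi,h)$ returns, then all these means are at most $3\gamma t$. Using (5), we obtain
$$0\le\mathbb E_\pi\big[(W_{h+1}-V_{h+1}^{\widehat\pi})(S_{h+1})\big]\le5Hm\cdot3\gamma t\le g(\pi)/8.\tag{16}$$
By (5) and (13), every record satisfies
$$\max\{g(\pi_j),g(\pi_j')\}\le\tfrac52t_j,\qquad\|z_j-\psi_j\|\le\frac1{11B\sqrt{Nn_j}}.\tag{17}$$

For $h\ge1$, an *$h$-comparator* follows a policy stored in $\Pi_h$ through stage $h$ and $\pi^\star$ afterwards. The only $0$-comparator is $\pi^\star$. Let $x_k^\star(s)=x_k(s,\pi^\star_k(s))$, and define the exceptional set
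$$\mathcal X_k=\big\{s:\max_i\langle x_k^\star(s),w_{k,i}\rangle<\langle x_k^\star(s),\theta_k^\star\rangle\big\}.$$
The following three lemmas concern valid calls.

**Lemma 5 (Regression).** *Every fit satisfies $\|w_{k,i}-\theta_k^\star\|_{\Sigma_k}\le\Gamma$ and $\|w_{k,i}-\widehat\theta_k\|_{\Sigma_k}\le\Gamma$. Every comparator $\bar\pi$ satisfies $\mathbb P_{\bar\pi}(S_k\in\mathcal X_k)\le\alpha/(64H)$.*

**Lemma 6 (Near-optimism).** *Once the stages after $h$ are fitted, every $h$-comparator $\bar\pi$ satisfies*
$$\mathbb E_{\bar\pi}(V^\star_{h+1}-W_{h+1})_+(S_{h+1})\le\tfrac1{16}\max\{\alpha,\operatorname{gap}(\bar\pi)\}.$$

**Lemma 7 (Progress).** *Each insertion into $\Pi_k$ at least doubles $\det\Sigma_k$.*

We now verify the hypotheses of Lemma 1 with $\alpha_0=\alpha^\star$.

*Cost.* Any call, valid or not, has at most $NH$ phases. Each phase has $O(NH)$ probes and replay batches, since the recursion in Probe has depth at most $H$. Each of these runs a single policy for $O(L^2/t^2)$ episodes, where $t\ge\alpha$ and $g\le13t$. For replay batches, the last bound comes from the check in step 1.

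Each phase also estimates at most one vector $z$. This takes $O(\ell B^2NL^2/\bar t^2)$ episodes of a policy with $g\le\frac52\bar t$. So the cost condition holds with
$$M=c\,NH(NH+\ell B^2N)L^2=O\big(\ell^7d^3H^3(H+B^2)\big).$$

*A valid call never fills a memory.* After $N=d\ell$ insertions at stage $k$, Lemma 7 and the AM–GM inequality would give
$$2^{d\ell}\le\det(B^2\Sigma_k)\le(1+4B^2\ell L^2/\alpha^2)^d .$$
Since $\alpha\ge1/K$, this is impossible for large $c_0$.

*A valid call never gives up in step 1.* Let $\sigma$ be the splice of a stored policy $\pi$ of scale $t_j$, and suppose that its probe returns $t$. Let $\bar\pi$ be the comparator built from $\pi$, so that $J(\bar\pi)\ge J(\pi)$. Lemma 6, (15) and (16) give
$$J(\pi)-J(\sigma)\le\mathbb E_{\bar\pi}(V^\star_{h+1}-V_{h+1}^{\widehat\pi})(S_{h+1})\le\frac{g(\pi)+g(\sigma)}8 .$$
Thus $g(\sigma)\le\frac97g(\pi)$. By (5) and (17), $t\le\frac43\cdot\frac97\cdot\frac52t_j<5t_j$.

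*Accuracy.* A valid call therefore outputs a policy $\widehat\pi$ whose probe returned. Lemma 6 with $h=0$ and (16) give
$$\operatorname{gap}(\widehat\pi)\le\frac\alpha{16}+\frac18\max\{\alpha,\operatorname{gap}(\widehat\pi)\}.$$
Hence $\operatorname{gap}(\widehat\pi)\le\alpha/4$, and Lemma 1 proves part (a).

For part (b), there are at most $NH$ records of size $O(dH)$. Each step needs $O(m)$ greedy actions, and each regression involves at most $N$ vectors in $\mathbb R^d$. ∎

### B.2 Proof of Lemma 5

Condition on the history before step 2 at stage $k$, and drop the index $k$. The mean of $y_j$ is
$$\langle\psi_j,\theta^\star\rangle+D(\pi_j,\pi_j';\Delta).$$
By (14), (15) and (17), the last term is at most $5\tau t_j\le(Nn_j)^{-1/2}$ in absolute value. Using (17) again, $\mathbb Ey_j=\langle z_j,\theta^\star\rangle+e_j$ with $|e_j|\le2(Nn_j)^{-1/2}$.

Write $\widehat\theta-\theta^\star=u+\xi$, where
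$$u=\Sigma^{-1}\Big(\sum_jn_jz_je_j-B^{-2}\theta^\star\Big),\qquad\xi=\Sigma^{-1}\sum_jn_jz_j(y_j-\mathbb Ey_j).$$
Then $\|u\|_\Sigma\le(\sum_jn_je_j^2)^{1/2}+11\le13$. The responses lie in $[0,6]$, so the $y_j$ are independent and sub-Gaussian with variance proxies $18/n_j$. For fixed $x$, the variable $\langle x,\xi\rangle$ therefore has variance proxy $18\|x\|_{\Sigma^{-1}}^2$, and
$$\mathbb P\big(\langle x,\xi\rangle<-6\sqrt\ell\,\|x\|_{\Sigma^{-1}}\big)\le e^{-\ell}.\tag{18}$$
The same statements hold for $\widehat\theta'$.

Apply (18) to plus and minus each column of $\Sigma^{1/2}$. This shows that $\widehat\theta$ and $\widehat\theta'$ are within $13+6\sqrt{d\ell}\le19\ell\sqrt d$ of $\theta^\star$ in the $\Sigma$-norm. A coordinatewise Gaussian tail bound gives $\|w_i-\widehat\theta'\|_\Sigma\le29\ell\sqrt d$. The first claim follows from the triangle inequality.

For the second claim, condition also on $\widehat\theta$, which fixes $x=x^\star(s)$ for every $s$. By (18), except with probability $e^{-\ell}$,
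$$\langle x,\widehat\theta'-\theta^\star\rangle\ge-19\sqrt\ell\,\|x\|_{\Sigma^{-1}}.$$
Each perturbation independently satisfies $\langle x,w_i-\widehat\theta'\rangle\ge20\sqrt\ell\,\|x\|_{\Sigma^{-1}}$ with probability at least $0.15$. So for each fixed $s$,
$$\mathbb P(s\in\mathcal X_k)\le e^{-\ell}+0.85^{7\ell}\le2e^{-\ell}.$$

There are at most $2NH+1$ comparators, all fixed at the start of the phase. By Fubini's theorem and Markov's inequality, the claim fails for a given comparator with probability at most $128He^{-\ell}/\alpha$. ∎

### B.3 Proof of Lemma 6

Let $f_k=(V_k^\star-W_k)_+\le1$ and $G=\max\{\alpha,\operatorname{gap}(\bar\pi)\}$. Fix $k>h$ and let $\mathcal E=\{f_k>0\}\setminus\mathcal X_k$.

Take $s\in\mathcal E$. Write $a^\star=\pi_k^\star(s)$, $\widehat a=\mathsf a_k(s,\widehat\theta_k)$, $\beta=\beta_k(s)$ and $\bar q=P_kq_{k+1}(s,\widehat a)$. Then
$$q_k(s)=\bar q+\beta(1-\bar q).$$
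Since $4q_k(s)\le W_k(s)<1$, both $\bar q$ and $\beta$ are below $1/4$. As $\omega_k-\omega_{k+1}=1/H$,
$$W_k(s)=Q_k(s,\widehat a)+\frac{\bar q}H+\omega_k\beta(1-\bar q)\ge Q_k(s,\widehat a)+\beta+\frac{q_k(s)}H .$$

Since $\beta<1$, the clipping in its definition is inactive. As $s\notin\mathcal X_k$, this gives $\beta\ge\langle x_k^\star(s),\theta_k^\star\rangle$. We also have $V_k^\star(s)\le Q_k(s,a^\star)+P_kf_{k+1}(s,a^\star)$. Combining these bounds,
$$f_k(s)+\frac{q_k(s)}H\le\Delta_k(s,a^\star)-\Delta_k(s,\widehat a)+P_kf_{k+1}(s,a^\star).\tag{19}$$

Let $\bar\pi'$ agree with $\bar\pi$, except that it plays $\widehat a$ at stage $k$ when $S_k\in\mathcal E$. On $\mathcal E$ this deviation loses at most $V_k^\star-V_k^{\widehat\pi}\le f_k+5q_k$. Hence
$$\operatorname{gap}(\bar\pi')\le G+\mathbb E_{\bar\pi}[\mathbf 1_{\mathcal E}(f_k+5q_k)].$$
Integrate (19) over $\mathcal E$, and apply (14) to the $k$-pair $(\bar\pi',\bar\pi)$. This yields
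$$\mathbb E_{\bar\pi}[\mathbf 1_{\mathcal E}(f_k+q_k/H)]\le\tau G+\tau\,\mathbb E_{\bar\pi}[\mathbf 1_{\mathcal E}(f_k+5q_k)]+\mathbb E_{\bar\pi}f_{k+1}.$$

Because $5\tau\le1/H$, the terms in $q_k$ can be dropped. Adding the contribution of $\mathcal X_k$ from Lemma 5, and using (15), we get
$$\mathbb E_{\bar\pi}f_k\le\frac1{1-\tau}\Big(\mathbb E_{\bar\pi}f_{k+1}+\frac G{32H}\Big).$$
Since $f_{H+1}=0$ and $(1-\tau)^{-H}\le2$, the lemma follows. ∎

### B.4 Proof of Lemma 7

Let $(\pi,\pi',z,\bar t)$ be the new record, created from $w=w_{k,i}$, with test values $t$ and $t'$. Put $\psi=D_k(\pi,\pi';\phi_k)$ and $U=\Gamma\|\psi\|_{\Sigma_k^{-1}}$.

The estimate that triggered the insertion shows that $\langle\psi,w\rangle\ge\mathbb E_\pi b_{k,i}(S_k)\ge\gamma t$. Since $\pi$ is greedy for $\widehat\theta_k$ at stage $k$, we also have $\langle\psi,\widehat\theta_k\rangle\le0$. By Lemma 5,
$$\gamma t\le\langle\psi,w-\widehat\theta_k\rangle\le U,\qquad-\langle\psi,\theta_k^\star\rangle\le\langle\psi,w-\theta^\star_k\rangle\le U.\tag{20}$$

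The two policies agree before stage $k$ and follow $\widehat\pi$ after it. The probe of $\pi'$ returned, so (16) applies to $\pi'$. Write $g=g(\pi)$ and $g'=g(\pi')$. Using $W_{k+1}\ge V_{k+1}^{\widehat\pi}$, and then (14), (15) and (20),
$$J(\pi)-J(\pi')\le-D_k(\pi,\pi';Q_k)+\frac{g'}8\le U+\frac{g+g'}8+\frac{g'}8 .$$
It follows that $g'\le\frac32g+\frac43U$. By (5), $t'\le5t+2U$, and so $\bar t\le6U/\gamma$ by (20). Therefore
$$\sqrt{n(\bar t)}\,\|\psi\|_{\Sigma_k^{-1}}=\frac{LU}{\Gamma\bar t}\ge2 .$$

Since $\Sigma_k\succeq B^{-2}I$, the bound (17) gives $\sqrt{n(\bar t)}\|z-\psi\|_{\Sigma_k^{-1}}\le1$. The insertion thus multiplies the determinant by $1+n(\bar t)\|z\|^2_{\Sigma_k^{-1}}\ge2$. ∎

## Appendix C. Auxiliary results

### C.1 Proof of Lemma 1

By Hoeffding's inequality, each average in Test is within $t/4$ of $J(\pi)$. If the test stops at $t$, then either $t=\alpha$ or $J_0-J(\pi)\ge3t/4$. If $t<1$, it did not stop at $2t$, so $J_0-J(\pi)\le5t/2$. For $t=1$ the upper bound is trivial. This proves (5), and the episode count is a geometric sum.

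Each evaluation in step 2 of Algorithm 2 is within $\alpha/8$ of its mean. So $J_0$ never exceeds the value of the incumbent. A policy of gap at most $\alpha/4$ passes the test and leaves $J^\star-J_0\le\alpha/2$. By induction, $J_0$ is accurate in every call with $\alpha>\alpha_0$. Since $J_0$ never decreases,
$$J^\star-J_0\le\max\{\alpha,\alpha_0\}$$
throughout the round with accuracy $\alpha$.

Step 2 uses $O(\ell/\alpha^2)$ episodes, over which $(J_0-J(\pi))_+$ sums to $O(\ell/\alpha)$. Now write $\operatorname{gap}(\pi)=(J^\star-J_0)+(J_0-J(\pi))$. Beyond $\alpha_0$ per episode, each round contributes $O(M/\alpha)$ to the regret. These contributions sum to $O(\sqrt{MK})$.

The final incumbent has gap at most $\max\{\sqrt{M/K},\alpha_0\}$, which completes the proof. ∎

### C.2 Proof of Proposition 1

(a) This is the triangle inequality.

(b) Fix any data-generating policy, and let $\theta_h[V]$ be the fit with target $V$ at stage $h$. Taking all targets equal to zero gives
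$$\Big|\sum_k\mathbb E_{\bar\pi}[\langle\phi_k,\theta_k[0]\rangle-r_k]\Big|\le\nu.\tag{21}$$
Changing only the target at stage $h<H$ and subtracting gives
$$\big|\mathbb E_{\bar\pi}[P_hV-\langle\phi_h,\theta_h[V]-\theta_h[0]\rangle]\big|\le2\nu\qquad(|V|\le1).\tag{22}$$

By (2), it suffices to consider pairs that agree before stage $h$ and use one fixed Markov continuation afterwards. Let $U$ be the expected value of $\sum_{k>h}(\langle\phi_k,\theta_k[0]\rangle-r_k)$ under this continuation, as a function of $S_{h+1}$. Then $|U|\le H$, and (21) gives
$$|D_h(\pi,\pi';r_h-\langle\phi_h,\theta_h[0]\rangle-P_hU)|\le2\nu .$$
This settles $h=H$, where $U=V=0$.

For $h<H$, apply (22) to $\widetilde V=(U+V)/(H+1)$. The vector
$$\theta_h[0]+(H+1)\big(\theta_h[\widetilde V]-\theta_h[0]\big)$$
has norm at most $2H+3$, and it approximates $\mathcal T_hV$ with error at most $2\nu+4(H+1)\nu$.

(c) Let $H=1$ and $0<\epsilon\le1/4$. Take one state and three actions, with features
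$$(\tfrac12,2\epsilon),\quad(\tfrac12,-2\epsilon),\quad(\tfrac12,\tfrac12)$$
and rewards $\frac14+\epsilon$, $\frac14-\epsilon$, $\frac14$. The vector $(\frac12,0)$ has sup-norm error $\epsilon$. Under the uniform mixture of the first two actions, the least-squares fit is $(\frac12,\frac12)$. Its error at the third action is $\frac14$.

Conversely, let the state be uniform on $\{0,1\}$, with $\phi\equiv1$ and $r(s,a)=s$. Every fit equals $\frac12$, so $\nu=0$, while the sup-norm error is $\frac12$.

(d) Let $H=d=1$, let $s$ be uniform on $\{-3,3\}$, and let $a\in\{-1,1\}$. Set
$$\phi(s,a)=\frac{a+s}4,\qquad r(s,a)=\frac12+\frac{a-s}8 .$$
For $\theta=\frac12$, the residual $\frac12-\frac s4$ does not depend on the action, so $\varepsilon=0$. Under every policy,
$$\mathbb E[\phi r]=\frac{\mathbb Ea}8-\frac14<0 .$$
The least-squares coefficient is therefore negative. Its greedy policy always plays $a=-1$, which has gap $\frac14$. ∎
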